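# Finding Triangle-free 2-factors in $m\,n^{1/2+o(1)}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple 2-matching is a set of edges that meets every node at most twice. Hartvigsen showed that a largest simple 2-matching with no triangle can be found in $O(n^3m^2)$ time in a simple graph with $n$ nodes and $m$ edges, and Paluch has since given an $O(nm)$ algorithm. We solve this unweighted problem with $O(\sqrt n\log^2 n)$ maximum flow computations on $O(m)$ arcs and $O(m\sqrt n\log^2 n)$ further time. With a known flow algorithm, the running time is deterministic $m\,n^{1/2+o(1)}$. In particular, a triangle-free 2-factor can be found, or shown not to exist, within this time. We also find a solution within $\varepsilon n$ edges of the optimum in $m^{1+o(1)}/\varepsilon$ time.

Keywords: combinatorial optimization; matchings; network flows

## 1 Introduction

Throughout, $G=(V,E)$ is an undirected graph with $n$ nodes and $m$ edges, without loops, parallel edges or isolated nodes. A *simple 2-matching* is a set of edges in which every node has degree at most 2. It is a *2-factor* if every degree equals 2. An edge set is *tri-free* if it contains no triangle. We call a tri-free simple 2-matching a *solution*, and write $\nu(G)$ for the largest cardinality of a solution. The *deficiency* of a node is 2 minus its degree.

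The problem of finding a largest solution, denoted $P_3$, belongs to a hierarchy of relaxations of the Hamilton cycle problem. Hartvigsen [8] solved it in $O(n^3m^2)$ time. The best bound known to us is $O(nm)$, from a preprint of Paluch [15]. Both algorithms enlarge the solution by one edge at a time.

In this paper we solve $P_3$ in deterministic time $m\,n^{1/2+o(1)}$. This improves on Paluch's bound by a factor $n^{1/2-o(1)}$ at every edge density. Up to the $o(1)$, it is the classical bound for ordinary matchings. We do not treat edge weights, and we do not reach almost-linear time for the exact problem.

### 1.1 Related work

Simple 2-matchings reduce to matchings (Tutte [17]). Matchings can be found by Edmonds' algorithm [7], or in $O(m\sqrt n)$ time by that of Micali and Vazirani [12]. A recent preprint [14] gives a randomized almost-linear algorithm for matchings and for subgraphs with prescribed degrees. No comparable reduction is available for $P_3$ (see [8]).

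If edges may be used twice, the triangle-free problem is easier. Cornuéjols and Pulleyblank [5] solved that version, and Babenko, Gusakov and Razenshteyn [1] obtained an $O(m\sqrt n)$ bound for it.

For $P_3$ itself, local search gives an approximation scheme whose exponent depends on the accuracy [2, 10]. The weighted problem has recently been shown to be polynomial by Mömke [13], using a large linear program. An approximation scheme for it had appeared in [3].

Several of our ingredients come from earlier work. The node colors and the petals are adapted from [8]. Our marked triangles correspond to the tri-petals there, our fillings correspond to its three types of alternating paths, and Proposition 5 is a variant of its upper bound. Our forks are Tutte-type gadgets, similar in purpose to the hinges of [15]. Finishing an almost optimal solution by single augmentations goes back to Hopcroft and Karp [9]. Splitting terminals by the bits of their labels is taken from Li and Panigrahi [11], and dummy mates appear in Duan, Pettie and Su [6].

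### 1.2 Overview of the paper

We maintain a structure, called a *frame*, that plays the role of Edmonds' alternating forest. Each unit of deficiency is a *token*. The ways in which tokens can move inside a frame, without creating a triangle, are described exactly by a flow network.

Suppose the current solution is $k$ edges short of the optimum. One flow then brings $\Omega(k)$ tokens simultaneously to edges that the frame does not yet account for. A round of the algorithm either makes about $k^2/(n\log n)$ augmentations, or extends the frame at $\Omega(k)$ of these tokens. We call such a set of extensions a *batch*.

Augmentations destroy parts of the frame. However, the members of a batch can all hold tokens at once, and our extensions preserve this property. Hence using up one token costs each batch at most one member, in an amortized sense. Until a constant fraction of $k$ tokens has been used up, half of every batch survives. A frame has room for only $O(n)$ extensions, so there are only $O(n/k)$ batches. This argument takes the place of the usual analysis of shortest augmenting paths.

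### 1.3 Organization of the paper

Section 2 states the theorems. Section 3 defines frames and their networks, and Section 4 derives an upper bound from a frame. The Main Algorithm and five subroutines appear in Section 5. Their validity and the theorems are proved in Section 6.

## 2 The main theorems

A *flow computation* is an exact maximum flow computation in a digraph with $O(m)$ arcs of unit capacity. Apart from these computations, all our algorithms are deterministic.

**Theorem 1.** *For $1\le k\le n$, a solution with at least $\nu(G)-k$ edges can be found with $O((n/k)\log^2 n)$ flow computations and $O((mn/k)\log^2 n)$ further time.*

**Theorem 2.** *Given a solution, we can find a larger one, or conclude that it is maximum, in $O(m\log^2 n)$ time.*

Take $k=\sqrt n$ in Theorem 1 and then apply Theorem 2 at most $\sqrt n+1$ times. This gives our main result.

**Theorem 3.** *A maximum cardinality tri-free simple 2-matching can be found with $O(\sqrt n\log^2 n)$ flow computations and $O(m\sqrt n\log^2 n)$ further time. In particular, this suffices to find a tri-free 2-factor or to show that none exists.*

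Van den Brand et al. [4] compute an exact maximum flow, for polynomially bounded integer capacities, in deterministic time $m^{1+o(1)}$. Hence Theorem 3 gives deterministic time $m\,n^{1/2+o(1)}$, and Theorem 1 gives additive error $\varepsilon n$ in time $m^{1+o(1)}/\varepsilon$. The flow algorithm of the preprint [18, Corollary 5.1], which takes expected time $m\log^{O(1)}n$, would give expected time $m\sqrt n\log^{O(1)}n$ in Theorem 3.

The only other algorithmic result we use is that of Sleator and Tarjan [16]. A rooted forest can be maintained under linking, cutting, changing a root and parent queries in $O(\log n)$ amortized time per operation.

## 3 Structures for the algorithm

### 3.1 Frames and states

A *frame* partitions $V$ into *white*, *black* and *grey* nodes and node sets called *blossoms*. White nodes and nodes of blossoms are *outer*. A *cell* is a white node or a blossom. We write $X$ and $Y$ for the cells of outer nodes $x$ and $y$. An edge joining a black node to an outer node is a *black edge*, and we direct it away from the black node.

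The frame also has pairwise edge-disjoint *connectors* of three kinds.

- A *fixed edge* has both ends white or grey. It is a *base* if both ends are white.
- A *petal* $p\to z$ is an edge directed from a node $p$ of a blossom to an outer node $z$ outside that blossom.
- A *marked triangle* has no black node, at least one white node and at most one grey node. Writing K for a node of a blossom, its type is WWW, WWK, WKK, WWG or WKG. The last two types are *grey triangles*. The *outer edge* of a grey triangle is the edge opposite its grey node.

A *port* of a blossom $K$ is a node of $K$ that is the tail of a petal or lies on a marked triangle. Each port must have exactly one such connector.

A *filling* of $K$ is a set of edges with both ends in $K$, none in a marked triangle, in which ports have degree 1 and the other nodes of $K$ have degree 2, with one exception. In a $v^-$*-filling*, the node $v$ has one edge fewer. In a $p^+$*-filling*, the port $p$ has one edge more. A filling is *clean* if it is tri-free even after the petals of $K$ are added. For a $p^+$-filling, the petal at $p$ is not added.

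A *state* is an edge set $S$ with the following properties.

**S1:** $S$ is tri-free, consists of black edges and edges of connectors, and contains all fixed edges.

**S2:** $S$ contains exactly two edges of each marked triangle, or possibly none if the type is WKK. The common node of the two edges is the *middle* and the other nodes are the *ends*. A grey node is never a middle.

**S3:** Grey nodes have degree 2, white nodes have degree at most 2, black nodes have degree at least 2, and blossoms have load at most 1.

The *load* of $K$ is the number of black edges and petals of $S$ directed into $K$, plus the number of ports of $K$ that have even degree in their own connector.

A white node of degree $d$ holds $2-d$ *tokens*, and a black node of degree $d$ holds $d-2$. A blossom holds one token if its load is 0, and none otherwise. A state is *proper* if no black node holds a token. The algorithm keeps a proper current state; other states serve only in constructions and proofs.

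A frame must satisfy two more properties.

**F1:** For every node $v$ of a blossom there is a clean $v^-$-filling, and it can be chosen to avoid any one prescribed edge from $v$ to a port. For every port $p$ there is a clean $p^+$-filling.

**F2:** There is a state, and every cell and every black node holds a token in some state.

We record four observations.

**O1:** The middle of a marked triangle has no further edge. So no triangle in a state contains a marked edge.

**O2:** A white node lies on at most one fixed edge or marked triangle of type other than WKK. Indeed, each of these covers it in every state, and F2 applies.

**O3:** Petals form no directed cycle among the blossoms. If one blossom on such a cycle held a token, its petal would load the next one, and so on around the cycle.

**O4:** If a WKG triangle has white node $t$ and a port in $K$, then no petal of $K$ ends at $t$. When $K$ holds a token, all its petals are present, and $t$ is the middle.

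An edge is *violating* if it has an outer end and no black end, lies in no connector, and does not have both ends in one blossom.

**Proposition 1.** *A proper state $S$ with $h$ tokens extends by fillings to a solution with total deficiency $h$. Suppose also that $x_iy_i$ are violating edges whose ends lie in pairwise distinct cells, all holding tokens, and that $x_i$ and $y_i$ have no common neighbor in $S$. Then the fillings can be chosen so that adding all the edges $x_iy_i$ gives a solution.*

*Proof.* In a blossom that holds a token, use any $v^-$-filling. If the load comes from an edge directed into $v$, or from $v$ being a middle, use a $v^-$-filling. If it comes from a port $p$ of degree 0 in its connector, use a $p^+$-filling. Take all fillings clean. The degrees are then as required.

A middle receives no filling edge, so O1 still applies. A new triangle would contain a filling edge of some blossom $K$, and hence two unmarked edges of $S$ from $K$ to one outside node. They are not both petals of $K$, by cleanness. They are not both directed into $K$, by the load. They do not have opposite directions, by O3. So the result is tri-free. This paragraph does not use that $S$ is proper.

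If $x_i$ lies in a blossom, use an $x_i^-$-filling there. Since $Y_i$ holds a token, $y_i$ has at most one edge in $S$. If that edge goes to a node $w$ of $X_i$, then $w$ is a port, and we avoid $x_iw$. Treat $y_i$ in the same way. Then $x_iy_i$ lies in no triangle. □

We call the solution in the first assertion a *realization* of $S$.

### 3.2 Networks

Let some black edges be declared *available*. A *fork* is a pair of available edges $ca,cb$ such that $ab$ is a base. By O2, an edge lies in at most one fork. The available set is *safe* if it satisfies the following.

**A1:** No black node has available edges to both outer nodes of a grey triangle.

**A2:** If $p\to t$ is a petal with $t$ white, and $cp$ and $ct$ are available, then $ct$ lies in a fork.

Given a safe set and a state $S$ that uses only available black edges, we define a digraph $D(S)$, the *network*. Its *vertices* are the cells, the black nodes, one *neck* for each fork, and one *hub* for each marked triangle not of type WKK. Its arcs are as follows.

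- A petal, or an available black edge in no fork, gives one arc. The arc has the direction of the edge if the edge is in $S$, and the opposite direction otherwise.
- A fork $ca,cb$ with neck $\sigma$ gives arcs $a\to\sigma$, $b\to\sigma$, $\sigma\to c$ if neither edge is in $S$. It gives $c\to\sigma$, $b\to\sigma$, $\sigma\to a$ if $ca\in S$.
- A hub has an arc to the cell of the middle, and an arc from the cell of each non-grey end.
- A WKK triangle with white node $t$ gives one arc for each of its two ports. The arc goes from the port's blossom to $t$ if the port has odd degree in the triangle, and the other way otherwise.

At each vertex, the number of tokens plus the number of entering arcs does not depend on $S$. This number is 1 for a blossom and at most 2 for a white node.

**Proposition 2.** *Reverse in $D(S)$ some arc-disjoint cycles and paths, where the paths start at distinct tokens and end at cells or black nodes. The result is the network of a state, in which these tokens have moved to the ends of their paths. Every state that uses only available black edges arises in this way.*

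*Proof.* The second assertion is flow decomposition. For the first, only tri-freeness needs proof. By O1, a triangle contains no marked edge.

If it contains a fixed edge, then either all its edges are fixed, contrary to F2, or the other two form a fork. But a neck admits at most one edge of its fork.

Otherwise all three edges are directed, and by O3 they do not form a directed cycle. So they are $cp$, $pt$ and $ct$, with $c$ black and $p\to t$ a petal. The load condition makes $t$ white. By A2, $ct$ lies in a fork, so $t$ also lies on a base and has degree 3. This is impossible. □

The *full network* uses the safe set obtained from all black edges by two rules, applied in this order.

**D1:** In each grey triangle, name the outer nodes $a,b$ with $a$ white. If a black node $c$ is adjacent to both, drop $cb$.

**D2:** For each remaining black edge $ct$ in no fork, with $t$ white, let $\Pi$ be the set of neighbors $p$ of $c$ for which $p\to t$ is a petal. If $\Pi=\{p\}$, drop $cp$. If $|\Pi|\ge2$, drop $ct$.

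**Proposition 3.** *Every state can be changed, without moving tokens, into one that uses no dropped edge. Hence every vertex of the full network is reachable from a token.*

*Proof.* If an edge $cb$ dropped by D1 is used, then $a$ is the middle. Make $b$ the middle and replace $cb$ by $ca$. By O1, no triangle appears. Do this first for all such edges.

If $\Pi=\{p\}$ and $cp$ is used, then $pt$ is used and $ct$ is not. Replace $cp$ and $pt$ by $ct$. A triangle through $ct$ would need a fork or a second member of $\Pi$.

If $|\Pi|\ge2$ and $ct$ is used, then $pt$ is unused for some $p\in\Pi$, and so $cp$ is unused. Replace $ct$ by $cp$ and $pt$. These are the only edges at $p$, so no triangle appears.

The last two replacements add no dropped edge. Reachability now follows from F2 and Proposition 2. □

The full network has $O(m)$ arcs. It can be built, and the state adjusted, in $O(m\log n)$ time.

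### 3.3 Types of violating edges

A violating edge $xy$ *closes a path through* $w$ if each of $xw$ and $wy$ is a fixed edge or a petal, and one of the following holds:

- $w$ is white or grey;
- the two edges form a directed path that ends at a white node.

A violating edge $db$ is a *diamond edge* if there are a petal $d\to a$ and a grey triangle with outer edge $ab$. A violating edge is *joining* if both its ends are outer, it closes no path, and it is not a diamond edge.

**Proposition 4.** *Let $xy$ be joining, let $X$ and $Y$ hold tokens in $S$, and let $w$ be a common neighbor of $x$ and $y$ in $S$. Then $w$ is black and $x,y$ are white. Given a path from a token to $w$, we can reverse one path or cycle so that $x$ and $y$ still hold tokens and have no common neighbor.*

*Proof.* Each of $x,y$ has just one edge in $S$, and it can be directed into $x$ (or $y$) only if that node is white. If $xw$ were marked, then $w$ would be the middle and $xy$ would be marked too. The same holds for $wy$.

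If $w$ is white or grey, then $xy$ closes a path. If $w$ lies in a blossom, it is the tail of at most one of the two edges and the head of at most one, so again $xy$ closes a path. Hence $w$ is black, and $x,y$ are white and lie on no base.

Shorten the given path so that it meets $\{x,y\}$ at most in its first vertex. By symmetry, assume that it avoids $y$. Append the arc $w\to x$ and reverse. Now $wx$ is absent, while $wy$ is still the only edge at $y$. □

## 4 An upper bound

**Proposition 5.** *Suppose a proper state has $h$ tokens. Then every solution $N$ has total deficiency at least $h-\sum_e o(e)$. The sum is over the violating edges of $N$, and $o(e)$ is the number of outer ends of $e$. In particular, if no edge is violating, a realization of the state is maximum.*

*Proof.* For a blossom $K$, let $\lambda(K)$ count the ports with even $N$-degree in their connectors, plus the edges of $N$ that leave $K$ and do not belong to the connector of their end in $K$. A $v^-$-filling exists, so $K$ has an odd number of ports. If $\lambda(K)=0$, then an odd number of edges of $N$ leave $K$, and some node of $K$ is deficient.

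Thus the deficiency of $N$ is at least twice the number of white nodes, plus the number of blossoms, minus
$$\Sigma(N)=\sum_{t\text{ white}}\deg_N(t)+\sum_K\lambda(K).$$

We split $\Sigma(N)$ into contributions.

- The edges at a black node contribute at most 2.
- A petal contributes exactly 1.
- A fixed edge contributes at most its number of white ends.
- A violating edge $e$ of $N$ contributes $o(e)$.
- A marked triangle contributes the degrees in it of its white nodes, plus its number of even ports. Checking its seven proper edge subsets gives the maxima $4,3,2,3,2$ for the types WWW, WWK, WKK, WWG, WKG.

A proper state attains all these maxima and has no violating edge. For the state, the expression above equals $h$. □

**Note:** This proof does not use the degrees of grey nodes.

## 5 The algorithm

### 5.1 The Main Algorithm

The Main Algorithm uses the full network. It may attach new pendant *dummy* nodes to the graph and declare tokens *retired*. The constants $\theta,\delta>0$ are chosen in Section 6. Whenever the algorithm stops, it outputs its solution with the dummy nodes deleted.

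**Input:** A solution $M$ and a number $k$ with $1\le k\le n$. Put $r=\lceil\delta k^2/(n\log n)\rceil$.

**Step 0:** Make the deficient nodes white and the other nodes grey. Make the edges of $M$ fixed.

**Step 1:** If at least $\theta k$ tokens have been retired, stop. Otherwise apply Subroutine 1 until no violating edge closes a path.

**Step 2:** For each node $y$, add a vertex $y'$ with a unit arc to a sink. For each violating edge $xy$ and each outer end $x$ of it, add an arc $X\to y'$. Find a maximum flow from the tokens to the sink, of value $f$. If $f\le k/3$, stop.

Otherwise move the $f$ tokens along their paths to the last cells on those paths. Greedily select at least $f/6$ of the violating edges used, say $e_j=x_jy_j$ for $j\in J$, that are node-disjoint and have distinct cells $X_j$. Call the token brought to $X_j$ *token* $j$.

**Step 3:** If at least half of the $e_j$ are joining, keep only those and run Subroutine 5.

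1. If it prepares $r$ edges for augmentation, run Subroutine 4 with these edges and the set $C$ of their $2r$ cells. Go to Step 1.
2. Otherwise it returns a set $C$. Run Subroutine 4 on $C$, and remove from $J$ the indices whose tokens were retired.

**Step 4:** If at least half of the $e_j$ are not joining, do the following. Let $\Gamma$ be the graph formed by the fixed edges and the grey triangles; it has maximum degree at most 4. Greedily select a constant fraction of the non-joining $e_j$ whose ends are at distance at least 5 in $\Gamma$ from the ends of the other selected edges. Apply Subroutine 2 to each. Go to Step 1.

**Step 5:** Keep the joining $e_j$, and form the set $K_j$ of Subroutine 3 for each. Find a maximal family of disjoint conflicting pairs. If it covers at least half of the sets, augment once for each pair (Proposition 9) and stop. Otherwise shrink all the uncovered sets and go to Step 1.

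### 5.2 Subroutine 1: Marking

Let $xy$ close a path through $w$. Replace the two connectors of the path by the marked triangle $xwy$, and make $w$ white if it is grey. If the state contains exactly one edge of the path, replace that edge by the other two edges of the triangle.

### 5.3 Subroutine 2: Growing

To *blacken* a grey node, make it black and unmark its triangles. The outer edge of each such triangle becomes a base or a petal. Make the grey ends of its fixed edges white. Its fixed edges become black edges.

Let $e=xy$ be violating and not joining, with $x$ outer. Assume that $e$ closes no path through a non-grey node. Apply the first case that holds. Each case recolors a grey node $g$.

1. If $e$ closes a path through a grey node $g$, apply Subroutine 1.
2. If $y$ is grey, blacken $g=y$.
3. Otherwise $e=db$ is a diamond edge, with petal $d\to a$ and grey triangle $abg$. Blacken $g$. Now $e$ closes a path through $a$; apply Subroutine 1.

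### 5.4 Subroutine 3: Shrinking

Let $xy$ be joining, in a network where every vertex is reachable from a token. Let $Q$ be the set of vertices from which $Y$ can be reached. Assume that $X$ holds a token and that no other token lies in $Q$.

1. Let $K$ consist of the nodes of the cells and black nodes in $Q$, and the grey nodes of the triangles whose hubs are in $Q$. Then add the blossoms of every marked triangle whose white and grey nodes all lie in $K$. An added blossom that is not in $Q$ is said to *hang*.
2. Make $K$ a blossom, and discard the connectors and state edges of the old frame that are contained in $K$. Marked triangles not contained in $K$ are kept.
3. Suppose a formerly black node $d\in K$ has an edge $da\in S$ that leaves $K$ and belongs to a fork $da,db$. Mark the triangle $abd$. Do this for only one $d$ per base $ab$.
4. Make every other unmarked edge of $S$ that leaves $K$ a petal of $K$, and make its head white if it is grey. Make white the grey node of any marked triangle left without a white node.

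Two such sets $K_i,K_j$, formed for different tokens in the same network, *conflict* in the following cases.

**C1:** A fixed edge joins them.

**C2:** They share a grey node.

**C3:** A marked triangle has one end in each, and its middle lies in a blossom outside both.

**C4:** There are black nodes $d\in K_i$, $d'\in K_j$ and a base $ab$, such that $da,d'b\in S$ belong to forks on that base.

### 5.5 Subroutine 4: Retiring

The input is a set $C$ of cells, possibly with edges prepared for augmentation.

1. Move as many tokens as possible into $C$, along arc-disjoint paths that meet $C$ only at their last vertices. The tokens now in $C$ are *retired*, and the others are *active*. No active token can reach $C$.
2. Realize the state and add the prepared edges. For each unit of deficiency left in $C$, attach a new white dummy node by an edge, and put that edge in the solution.
3. (Pruning.) Call a vertex *live* if an active token can reach it, and *dead* otherwise. Make all nodes of dead cells, and all dead black nodes, grey. Keep the marked triangles that meet a live cell. Mark $abc$ whenever $ab$ is a base with live ends and a dead black node $c$ has an edge of $S$ in the fork $ca,cb$. Fix all other edges of the solution whose ends are white or grey.

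### 5.6 Subroutine 5: Separating

Give the indices in $J$ distinct binary labels of length $O(\log n)$. A *split* selects the indices with a given bit in a given position. Start with $C=\emptyset$.

Suppose $x_j$ has an edge of $S$ to a black node $w_j$, and $w_jy_j$ is represented by a single arc. Subdivide that arc by a vertex $\tau_j$, and call $j$ *special* if the arc points to $Y_j$. In all other cases put $\tau_j=Y_j$. Put $u_j=w_j$ if $j$ is special, and $u_j=Y_j$ otherwise.

1. For each split, delete the selected cells $X_j$. Find the maximum number of arc-disjoint paths from distinct tokens to the vertices $\tau_j$ of distinct selected indices.
2. Fix the set $C$ produced by part 1. Let $J'$ consist of the indices with $Y_j\notin C$ for which $D(S)-C$ has a path from $X_j$ to $u_j$. Let $P_j$ be a shortest such path. For each split, find in $D(S)-C$ the maximum number of arc-disjoint paths from distinct unselected tokens to $\{X_j,Y_j\}$, for distinct selected $j\in J'$.

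If some flow has value at least $r$, use $r$ of its paths to prepare the corresponding edges, as in Proposition 12.

Otherwise take a minimum cut for each flow, and enlarge $C$ as follows. For a token in the cut, add its cell. For an index $j$ in the cut, add $X_j$ and $Y_j$. For an arc in the cut, add its tail if that is a cell, and add the at most two cells that can be reached first from its head. Return $C$.

## 6 Proofs

We first show that the subroutines produce frames and do not restrict the movement of tokens. We then analyze the Main Algorithm and prove Theorem 2.

**Proposition 6.** *Subroutine 1 produces a frame, and converts every state into a state with the same tokens. If $w$ was grey, a token at the white end $x$ can be moved to $w$.*

*Proof.* If exactly one edge of the path is present, then the missing edge is a petal whose tail is opposite the present edge. This tail becomes the middle. All other nodes keep their degrees, so the tokens are unchanged. The case of a directed path with only its first edge present cannot occur, since it would give load 2. If neither edge is present, both are petals and the type is WKK. Tri-freeness follows from O1.

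No petal is created and no new marked edge lies inside a blossom, so F1 is kept. If $w$ was grey and $x$ holds a token, making $x$ the middle gives that token to $w$. So F2 is kept. □

A node made white here has no fixed edge or petal left. Hence one pass through the edges suffices in Step 1, and each edge has $O(1)$ candidates for $w$.

**Proposition 7.** *Subroutine 2 produces a frame, and converts every state into a state with the same tokens. In any state with a token at $X$, that token can be moved to $g$ while the others stay in place.*

*Proof.* Case 1 is Proposition 6. Blackening keeps every state and its tokens. By O4, fillings remain clean when an outer edge becomes a petal.

In case 2, add $xy$ to the state. Suppose this creates a triangle $xya$. If $ya$ was marked, then $a$ was the middle and $xy$ was marked, which is false. So $ya$ was fixed. Then $a$ is not a middle, and $x$ is not a middle either since $X$ holds a token. Thus $ax$ was a fixed edge or a petal, and $e$ closed a path. This is a contradiction.

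In case 3, a token in the cell of $d$ forces the edges $da,ab,bg$. A token in the cell of $b$ forces $ab,ag$ and excludes $da$. In either situation, replace the forced edges by $da,db,ga,gb$. This is a state of the new frame, with $d$ as a middle, and the token has moved to $g$. It is tri-free by O1.

A node made white by blackening receives this token when its edge to $g$ is deleted. So F2 holds. □

In Step 4, each application changes only nodes within distance 2 in $\Gamma$ of the ends of its edge. So the applications do not affect one another's hypotheses, and all their nodes $g$ can hold tokens at once.

**Proposition 8.** *Subroutine 3 produces a frame in which $K$ holds a token. Any state obtained from $S$ by reversing paths as in Proposition 2 converts into a state with the same tokens, where a token inside $K$ is counted at $K$.*

*Proof.* **The boundary of $K$.** No arc enters $Q$, and every vertex of $Q$ is reachable from $X$. The only arc entering a hanging blossom belongs to the triangle that caused its addition. It comes from $Q$, or from a hub whose entering arcs come from $Q$. Let $\bar Q$ be $Q$ together with the hanging blossoms and these hubs. No arc enters $\bar Q$ either. This has three consequences.

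- No black edge or petal of $S$ is directed into $K$ from outside, and every old petal that leaves $K$ is in $S$.
- On a marked triangle not contained in $K$, every node of $K$ is an end.
- A neck in $Q$ has both nodes of its base in $Q$. If a neck is outside $Q$, then no edge of its fork is both in $S$ and directed into $Q$.

A white or grey node of $K$ has at most one fixed edge or marked triangle not contained in $K$. For white nodes this follows from O2, since a WKK triangle whose white node is in $K$ is contained in $K$. A black node of $K$ has an arc into $Q$, so at most one of its edges in $S$ leaves $K$. Hence every port of $K$ has one connector, and $K$ has load 0. A triangle left without a white node has type WKG, and part 4 turns it into type WKK.

**Direct fillings.** Reverse a path from $X$ inside $\bar Q$, and fill the old blossoms in $K$ as in Proposition 1. The boundary of $K$ is unchanged, and the resulting edge set is tri-free. This gives a clean $v^-$-filling of $K$ for every formerly outer node $v$.

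It also gives a clean $p^+$-filling if $p$ is an old port: move the token to its old blossom and use a $p^+$-filling there. If $p$ is a black port, move the token to $p$ and omit its edge that leaves $K$.

**Fillings that use $xy$.** We create a second token in $Q$ in one of four ways.

(a) Lower the prescribed degree of a black node $v$ to 1. The new token is at $v$. Optionally, also delete a black edge at $v$ that is represented by an arc within $Q$; the new token is then at the head of that arc.

(b) Delete a petal $v\to z$ inside $K$, but count it as present in the load of the blossom of $v$. Its arc lies within $Q$, and the new token is at the head of that arc.

(c) For a grey node $v$ on a triangle with hub in $Q$, delete the hub and the edge of that triangle at $v$. The new token is at the middle.

(d) Disregard the connector of a white port. The new token is at that port.

Move the new token to $Y$ along a simple path. Such a path does not need a deleted arc or hub, since these lead only to its first vertex. Every remaining vertex of $Q$ is now reachable from $X$ or $Y$, because $Y$ reaches the whole reversed path.

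We claim that the proofs of Propositions 1, 2 and 4 still apply. Only (c) and (d) need attention.

In (d), suppose the disregarded connector is a base. Then the forks on that base have their necks outside $Q$, so their edges at the port are never used. Thus the appeal to A2 remains valid.

In (c), the triangle retains only its outer edge $ab$, so O1 does not protect that edge. Neither $a$ nor $b$ lies on a fixed edge or is the tail of a petal. The ways in which $ab$ could enter a triangle are therefore the following.

- Together with two edges of the state. These would be black edges at one node, contrary to A1.
- Together with a filling edge and an edge of the state. This is excluded by O4.
- Together with $xy=db$ and an edge $da$ of the state. Since the cell of $d$ holds a token, $da$ would be a petal. Then $xy$ would be a diamond edge.
- Together with $xy$ and a filling edge. This is avoided by F1, as in Proposition 1.

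This proves the claim. If $x$ and $y$ now have a common neighbor, remove it by Proposition 4, using a cycle in $Q$. Then fill the old blossoms and add $xy$.

In cases (a), (b) and (c) we obtain a clean $v^-$-filling. In case (d) we obtain a clean $p^+$-filling for the white port $p$. If $v$ in (c) is a port, replacing $ab$ by $av,vb$ gives a clean $v^+$-filling. None of our fillings uses an edge of a triangle that is marked in the new frame.

**Avoiding an edge.** Let $p$ be a port of $K$. We show that the $v^-$-filling can avoid $vp$.

If $v$ was black, use (a), and delete $vp$ if it is an arc within $Q$. Otherwise $vp$ is never used. In particular, if $vp$ lies in a fork, then the base leaves $K$ and the neck is outside $Q$.

If $v$ was grey, use (c). Any remaining edge at $v$ inside $K$ belongs to a connector contained in $K$, and its other end is not a port.

If $v$ was outer, there are four cases.

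- If $v$ and $p$ lie in one old blossom, use F1 for that blossom in the direct filling.
- If $v\to p$ was a petal, use (b).
- If $vp$ was a black edge in $S$, let the token arrive along the arc that removes this edge. If it was a black edge outside $S$, a simple path to the cell of $v$ does not add it.
- If $vp$ lies in a marked triangle inside $K$, then $v$ is an end in the direct filling. So is $p$, since its connector in the new frame takes one of its edges. Hence $vp$ is absent.

No other edge from $v$ to a port can occur in a direct filling. This proves F1.

**States.** Of the reversed paths, only the one starting at $X$ meets $\bar Q$, and it leaves $\bar Q$ at most once. Discard the edges inside $K$ that belong to no connector of the new frame. If the path stays in $\bar Q$, then $K$ holds a token. Otherwise the arc on which it leaves gives $K$ load 1.

Only the triangles $abd$ of part 3 need adjustment. Suppose a second node $d'\in K$ had its edge $d'b$ on the same base, and the paths exchanged it for $d'a$. Then $d$ has lost its edge, and we replace $d'a$ by $da$. After this, if $ab$ is the only edge of the triangle present, replace it by $da,db$. The degrees of $a$ and $b$ are unchanged, the load is correct, and O1 applies.

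Every old cell or black node outside $K$ was reachable, so it can still hold a token. A node made white in part 4 receives the token of $K$ when we delete the new petal, or the two edges of its WKK triangle. This proves F2. □

The proof also computes fillings. We store the subnetwork on $\bar Q$ when $K$ is created. A filling of $K$ then needs $O(1)$ searches in that subnetwork and one filling of each old blossom in $K$. An edge is stored only for the smallest blossom containing both its ends. If the nodes are numbered so that blossoms are intervals, a realization takes $O(m\log n)$ time.

**Proposition 9.** *Sets $K_j$ with no conflict among them can be shrunk simultaneously, with the conclusions of Proposition 8. Given $q$ disjoint conflicting pairs, we can find a solution with $q$ more edges than a realization of $S$.*

*Proof.* The sets $\bar Q_j$ are disjoint, since each holds one token and no arc enters it. So two sets $K_j$ can share only grey nodes, as in C2. For the same reason, an unmarked edge of $S$ between two of them is fixed, as in C1.

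A marked triangle that would be left without a white node, and is not handled by a single set, has its ends in two sets and a blossom node as its middle. This is C3. Two sets claim the same base in part 3 only in case C4. If $abd$ is marked for $d\in K_i$ while $b\in K_j$, then $ab$ is a marked edge instead of a petal of $K_j$, which does no harm. Thus, without conflicts, the proof of Proposition 8 applies to all the sets at once.

For a conflicting pair, use the fillings constructed in Proposition 8 as follows.

- For C1, with fixed edge $uv$, use the $u^+$- and $v^+$-fillings and delete $uv$.
- For C2, with shared node $c$, use a $c^+$-filling in one set and a $c^-$-filling in the other.
- For C3, use a plus-filling at each of the three nodes and delete the edges of the triangle.
- For C4, use minus-fillings at $d$ and $d'$, and replace the path $dabd'$ by the 4-cycle $dad'b$.

Each change removes two units of deficiency. The blossom in C3 and the base in C4 belong to only one pair. A grey node shared with a set outside the pair keeps one edge in each of its two triangles, and both triangles keep two edges. Cleanness and O1 therefore exclude triangles, as in Proposition 1. □

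**Proposition 10.** *Subroutine 4 produces a frame. States obtained by reversing paths from active tokens give states of the new frame. Conversely, a state of the new frame gives a state of the old frame with the same tokens on live vertices and with the tokens on dead vertices unchanged. (Dummy nodes are ignored.)*

*Proof.* The paths of part 1 add no black edge at a node of $C$. So prepared edges can still be added, by Propositions 1 and 4.

The edges of $S$ at a live black node, and the petals of a live blossom, end in live cells. No black edge or petal of $S$ is directed from a dead vertex into a live blossom, since it would give the only entering arc.

Consider a marked triangle that meets a live cell. If it has a hub, then its middle and one end are live. If it has type WKK, then its white node and one of its blossoms are live, and a dead port has odd degree. In both cases it remains a marked triangle with a white node, and any grey node is an end.

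Now consider a base $ab$ with a fork that is used by a dead black node. If one of $a,b$ is live, then so is the other. There is then only one such fork, since with two of them no token could reach $a$ or $b$. So the new marked triangles are edge-disjoint.

Paths from active tokens change only connectors and forks that survive, and the fillings of dead blossoms create no triangle with them. This gives the first correspondence, and with it F2. Property F1 is unaffected. For the converse, discard those fillings and the edges added in part 2, and restore the old colors. □

**Proposition 11.** *In Step 2, a realization $M$ of the current state satisfies $\nu\le|M|+3f/2$, where $\nu$ refers to the current graph.*

*Proof.* Let there be $h$ tokens. Move the $f$ tokens used by the flow, and prune with the other $h-f$ as the active tokens. The result is a frame, except that grey nodes may be deficient. Proposition 5 still applies.

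We determine the edges that have become violating. Marked triangles that meet live cells are kept, and a petal from a dead blossom to a live cell lies in $S$ and becomes fixed. An available black edge from a dead node $c$ to a live cell either lies in $S$, or lies in a fork that has been marked. It remains to consider the dropped edges from a dead node $c$ to a live cell.

Suppose $ct$ was dropped by D2, with $t$ live. If some $p\in\Pi$ has its petal absent, then $t$ reaches $c$ through the blossom of $p$. Otherwise both arcs entering $t$ come from blossoms of $\Pi$, and one of these is live. That blossom either has an arc to $c$, or has its only entering arc from $c$. In every case $c$ is live, a contradiction.

Suppose $cb$ was dropped by D1, with $b$ live. Then $a$ is live, and $ca$ is available by the previous paragraph. If $ca\notin S$, then $a$ reaches $c$. If $ca\in S$, then $a$ can be reached only from $c$. Again $c$ is live.

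Finally, suppose $cp$ was dropped by D2, with petal $p\to t$. Then $t$ is live, so $ct\in S$. There is at most one such $c$ for each $t$, since otherwise $t$ would be dead. We mark these triangles $ctp$ by Subroutine 1.

Now every violating edge $xy$ with $x$ outer was violating before pruning. As the flow is maximum and $X$ is live, $y'$ is one of the $f$ saturated vertices. A solution has at most $2f$ edge ends at these nodes. By Proposition 5, its deficiency is at least $(h-f)-2f$. □

**Proposition 12.** *Subroutine 5 has one of the following outcomes.*

1. *It finds a proper state in which $r$ of the edges $e_j$ satisfy the hypothesis of Proposition 1.*
2. *It returns a set $C$ of $O((r-1)\log n)$ cells, and the following holds after Subroutine 4 for every $j$ whose token is not retired. The edge $e_j$ is violating and closes no path through a non-grey node. If it is joining, then token $j$ is the only token that can reach $Y_j$.*

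*Proof.* Suppose part 1 finds $r$ paths. Let the path for $j$ end at $Y_j$, by extending or shortening it if $\tau_j$ subdivides an arc. After reversal, $Y_j$ holds a token and the edge at $x_j$, if any, is unchanged.

If this edge goes to a black node $w_j$, then $w_jy_j$ is absent. When $w_jy_j$ is a single arc, this holds because no other path uses that arc. When it lies in a fork, this holds because $y_j$ has a base and a token. By Proposition 4, we have outcome 1.

Assume now that part 1 finds only small cuts. We claim:

(∗) If $Y_j\notin C$, then every path in $D(S)-C$ from a token to $u_j$ passes through $X_j$.

Suppose a path avoids $X_j$. Start it at the last cell $X_i$ on it, if there is one, and extend it to $\tau_j$. Some split selects $j$ and not $i$. The path meets the cut of that split, so it meets $C$ or $Y_j\in C$. This proves the claim.

It follows that $P_j$ contains no other cell $X_i$. Moreover, every path in $D(S)-C$ from a token to a vertex of $P_j$ passes through $X_j$. Hence the $P_j$ are vertex-disjoint, and one breadth-first search finds them all.

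Suppose part 2 finds $r$ paths. If the path for $j$ meets $X_j$, end it there. The cell $X_j$ holds token $j$, so at most one flow path meets it. There are two cases.

- *The path for $j$ ends at $X_j$.* Then $j$ is not special, since otherwise the only arc entering $X_j$ would come from $w_j\in P_j$. No flow path meets $P_j$ except at $X_j$. After reversing the flow, $x_j$ is white and has no edge. Reverse $P_j$ as well. If $x_j$ and $y_j$ now had a common neighbor $w$, then $x_j\to w\to y_j$ would have been a path in $D(S)$ with the same first arc as $P_j$. As $P_j$ is shortest, it would be that path and would have removed $wy_j$.
- *The path for $j$ ends at $Y_j$ and avoids $X_j$.* By (∗), $j$ is special, $Y_j\notin P_j$, and no flow path meets $P_j$. After reversing the flow, $y_j$ holds a token and its only edge is $w_jy_j$. Reverse the cycle formed by $P_j$ and $w_j\to x_j$. This removes $w_jx_j$.

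Again we have outcome 1.

Otherwise each of the $O(\log n)$ cuts has at most $r-1$ elements, which bounds $|C|$. For $j\in J'$, no token other than $j$ now has a path to $X_j$ or $Y_j$ that avoids $C$. Consider an index $j$ whose token is not retired by Subroutine 4.

Suppose $j\notin J'$. Then $Y_j\in C$, or by (∗) no token has a path to $u_j$ that avoids $C$. In the latter case, the paths of Subroutine 4 miss every vertex that has such a path, and $u_j$ dies. Hence $y_j$ becomes grey, or $e_j$ closes a path through the grey node $w_j$. So $e_j$ is not joining.

Suppose $j\in J'$. Let $A$ be the set of vertices with a path to $X_j$ or $Y_j$ that avoids $C$. It holds only token $j$, and the paths of Subroutine 4 miss it. All arcs entering $A$ come from $C$, which is dead. So no arc enters the union of $A$ and the dead vertices. By Propositions 2, 3 and 10, no state of the new frame has two tokens on $X_j$ and $Y_j$ together. Hence no other token can reach $Y_j$.

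Finally, suppose $e_j$ closes a path through a non-grey node after pruning. That node is live, so both edges of the path were fixed edges or petals before. Then $e_j$ already closed that path, although it was joining. □

**Proposition 13.** *For suitable constants $\theta,\delta$, the Main Algorithm performs $O((n/k)\log n)$ rounds. Its output has at least $|M|$ edges. It either has $|M|+\Omega(k)$ edges, or is certified to have at least $\nu(G)-k$ edges.*

*Proof.* A *round* is one pass starting at Step 1. Each dummy edge enlarges the solution by one, so the output has at least $|M|$ edges plus the number of augmentations.

A round that reaches the end of Step 4, or shrinks in Step 5, creates a *batch*. The batch consists of the nodes $g$ recolored by Subroutine 2, or of one node from each new blossom. Such a round retires $O((r-1)\log n)=O(\delta k^2/n)$ tokens. For small $\delta$, the selections in Steps 2–5 show that every batch has at least $\gamma k$ members, for an absolute constant $\gamma>0$. Put $\theta=\min(\gamma/2,1/2)$.

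A member is removed from its batch permanently when it turns grey. The *rank* of a batch is the largest number of its members that can be given distinct tokens in one state. A node of a blossom may use the token of that blossom. When a batch is created, its rank equals its size, by Propositions 7 and 8.

By Propositions 2 and 3, the rank is attained by reversing paths from the current tokens in the full network. Marking, growing and shrinking do not decrease it, by Propositions 6–9. In Subroutine 4, discard the paths that start at retired tokens. By Proposition 10, the rank falls by at most the number of tokens retired. Thus, while fewer than $\theta k$ tokens have been retired, every batch has at least $\gamma k/2$ surviving members.

At such a time the graph has at most $2n$ nodes. Surviving members created by growing are distinct nodes, since a node must turn grey before it can be grown again. Surviving members created by shrinking correspond to distinct sets in a laminar family of sets of size at least 2. So there are at most $4n$ survivors in all, and there are $O(n/k)$ batches.

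The rounds that create batches therefore retire $O(\delta k)$ tokens in total. Choose $\delta$ so that this is at most $\theta k/2$. Every other round, except possibly the last, makes $r$ augmentations and retires between $2r$ and $4r$ tokens. There are $O(k/r+1)=O((n/k)\log n)$ such rounds.

If the algorithm stops in Step 1, these rounds have retired at least $\theta k/2$ tokens, and so have made at least $\theta k/8$ augmentations. If it stops in Step 5, that step makes $\Omega(k)$ augmentations. If it stops in Step 2, then by Proposition 11 its solution is within $k/2$ of the optimum of a supergraph of $G$. Deleting the dummy nodes loses fewer than $\theta k\le k/2$ edges. □

*Proof of Theorem 1.* A round takes $O(\log n)$ flow computations and $O(m\log n)$ further time. Start with $M=\emptyset$, and consider the parameters $2^ik\le n$ in decreasing order. For each parameter, repeat the Main Algorithm until it stops in Step 2.

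When a parameter is first used, the gap to the optimum is at most twice that parameter. So $O(1)$ repetitions suffice, by Proposition 13. The costs form a geometric series. □

*Proof of Theorem 2.* Start with the frame of Step 0. We use Subroutines 1–3 one edge at a time, in a smaller network.

**The network.** When a node $g$ is blackened, make only three of its edges available, namely those it has in the state constructed in Proposition 7. These include its two current edges.

Since the three edges occur together in a state, no two of their outer ends are joined by a fixed edge, a petal, or the outer edge of a grey triangle. Such an edge would also be in that state and would form a triangle. For a petal, this is because its blossom is already loaded.

Later operations create an edge of these three kinds between nodes that are already outer only by converting one kind into another. So the available set stays safe, and it has no forks.

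We maintain a spanning forest of the network, directed away from roots that hold tokens, in the data structure of [16]. Changing a root to $X$ reverses a path and so moves a token to $X$. Arcs outside the forest are stored explicitly. Together with the forest, they determine the current state.

**The search.** Queue each edge whenever one of its ends becomes outer. For a queued edge $xy$ that is violating, with $x$ outer, first make $X$ a root. Then proceed as follows.

- If the edge closes a path, apply Subroutine 1.
- Otherwise, if it is not joining, apply Subroutine 2.
- If it is joining, search backwards from $Y$. If the search finds a second token, move that token to $Y$, apply Propositions 4 and 1, and return the larger solution. If not, apply Subroutine 3.

The treated edge is no longer violating. A non-violating edge can become violating only when one of its ends becomes outer. So when the queue is empty, the solution is maximum by Proposition 5.

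**Updating the forest.** After each operation, search from $X$ (or from the new blossom) along the arcs of the connectors and black edges that were created or changed. Give each vertex reached its parent in this search. This restores the forest, because the search reaches every new vertex and every vertex that lost an entering arc.

- After marking, these vertices are the hub and the cell of the middle. For a WKK triangle, they are the white node and the blossoms of the even ports. The cell $X$ reaches them because it holds a token.
- After blackening, $X$ reaches $g$, directly or through the new triangle. Then $g$ reaches the cells of its two neighbors in the state. These include the new white nodes and the middles of the unmarked triangles.
- After shrinking, the new blossom contains the tail of each new petal and an end of each triangle whose type changed.

In particular, every vertex remains reachable from a token, as Subroutine 3 requires.

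**Running time.** Each edge is queued $O(1)$ times. Marking and growing take $O(1)$ forest operations.

A backward search that ends in shrinking examines only arcs that then disappear. The connectors that change are found by scanning the absorbed white, grey and black nodes, and each node is absorbed once.

To contract vertices, keep the one whose nodes have the largest total degree in $G$, and transfer the arcs of the others to it. Each end of an edge is transferred $O(\log n)$ times. The final search and realization occur once. The total time is $O(m\log^2 n)$. □

Theorem 3 follows as explained in Section 2. A tri-free 2-factor exists exactly when the resulting solution has $n$ edges.
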